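# Decision-Dependent Constrained Optimization under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stochastic optimization problems in which the deployed decision shifts the distributions in both the objective function and the constraints. Wang, Liu, Parisini, Zavlanos and Johansson proved that retraining converges for weakly sensitive linear constraints of full row rank, and asked whether Slater's condition can replace the rank assumption. We show that the answer is no in the worst case and yes for most constraint levels. In the worst case, finding an equilibrium point takes exponentially many deployments, however small the sensitivity. For Gaussian constraint levels, the problem is governed by one number $\theta$, which is quadratic in the sensitivity. For any number of convex constraints, in any dimension, the equilibrium point is unique and unmodified retraining converges to it linearly from every start, except with probability $O(\theta)$. For arbitrary $\theta$, a randomized algorithm finds all equilibrium points with $e^{O(\theta)}$ deployments, up to logarithmic factors. Both bounds have the optimal order in $\theta$. The main tool is a dimension-free maximal inequality for cocoercive maps.

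## I. Introduction

A price changes demand, and a classifier changes the behavior of the people it classifies. Performative prediction [1] models this feedback by letting the data distribution depend on the deployed decision. Its basic theorem says that retraining converges when the feedback is weak.

The same feedback often acts on the constraints, since demand also determines how much capacity is used. Wang et al. [2] introduced this setting. They proved that repeated constrained minimization (RCM) converges if the constraints are linear, their matrix $G$ has full row rank, and the sensitivity is small relative to the least singular value of $G$. This excludes every problem with more constraints than variables. It also gives almost nothing when two constraints are nearly parallel. They asked whether a qualification such as Slater's condition would be enough [2, Sec. II-B].

We answer this question for general convex constraints. Slater's condition bounds the Lagrange multipliers, and our results depend on the constraints only through their sensitivity and a set $\Lambda$ containing these multipliers. Let the constraint levels carry a Gaussian perturbation of size $\sigma$, drawn once. The relevant quantity is
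$$\theta\asymp\frac{(\text{constraint sensitivity})^2\times(\text{Gaussian width of }\Lambda)}{(\text{strong convexity})\times\sigma}.$$
Our main result, Theorem 1, shows that RCM converges globally and linearly outside a set of levels of probability $O(\theta)$. It needs no rank condition, error-bound constant or smoothness constant. Under Slater's condition, the number $m$ of constraints enters $\theta$ explicitly only through $\sqrt{\log(m+1)}$. Theorem 2 allows any constraint sensitivity and finds all equilibrium points at cost $e^{O(\theta)}$. Section IV gives matching lower bounds and shows that the exceptional levels cannot be removed by changing the algorithm.

The closest work is [2] and its sequel on projected gradient descent [3], whose conditions also involve the least singular value of $G$. Decision-dependent saddle point problems are treated in [4] under strong concavity, and [5] bounds the mean-square error of a feedback method. A Lipschitz bound for retraining under a Slater-type condition is stated in [6, Prop. 3] for chance constraints, but the argument given there yields only the Hölder exponent $1/2$. Equilibrium points also solve quasi-variational inequalities, whose contraction theory assumes Lipschitz dependence of the projection or a translated feasible set [7], [8]. With fixed constraints, computing a stable point becomes PPAD-hard beyond the contraction threshold [9], while stable mixtures remain tractable [10]. With decision-dependent constraints, we find that hardness occurs at arbitrarily small sensitivity and extends to mixtures.

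Our probabilistic model is that of smoothed analysis [11]. Regularity for almost every right-hand side is classical [12], but it gives no uniform modulus. The smoothed analysis of general fixed points in [13] has dimension-dependent bounds. Our proofs borrow Minty's parametrization [14], the use of the ergodic maximal inequality for the Ornstein–Uhlenbeck semigroup (see [15], [16] for maximal-function arguments of this kind), and properties of the Wills functional [17]–[19]. The exponential lower bounds are reductions from a theorem of Rubinstein [20].

Section II sets up the problem and states three lemmas. Section III analyzes the two algorithms, Section IV gives the lower bounds, and Section V concludes. Proofs are in the Appendix.

## II. Problem Setup

Norms are Euclidean unless indicated, and $c,C$ denote positive absolute constants. Let $Z$ be a standard Gaussian vector in $\mathbb R^m$ and $\varphi_\tau$ the density of $\tau Z$. A bounded set $E\subset\mathbb R^m$ has Gaussian width $\omega(E)=\mathbb E\sup_{k\in E}\langle k,Z\rangle$ and Wills functional
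$$W_\tau(E)=\int\sup_{k\in E}\varphi_\tau(z-k)\,dz=\mathbb E\exp\sup_{k\in E}\Big(\frac{\langle k,Z\rangle}{\tau}-\frac{\|k\|^2}{2\tau^2}\Big).\tag{1}$$

### A. Main Definitions

Let $\mathcal X\subset\mathbb R^n$ be nonempty, closed and convex. For a deployed decision $y\in\mathcal X$, write
$$f_y(x)=\mathop{\mathbb E}_{z\sim\mathcal D(y)}[l(x,z)],\qquad g_y(x)=\mathop{\mathbb E}_{w\sim\mathcal D_g(y)}[g(x,w)]\in\mathbb R^m .$$
The problem at *level* $u\in\mathbb R^m$ is
$$\min_{x\in\mathcal X}\ f_x(x)\quad\text{s.t.}\quad g_x(x)\le u.\tag{2}$$
The model of [2] has $\mathcal X=\mathbb R^n$ and $g(x,w)=Gx-w$, so that $u$ is an offset in the mean of $w$. As in [2], one *deployment* of $y$ reveals $f_y$ and $g_y$. The retraining map is
$$T_u(y)=\arg\min\{f_y(x):x\in\mathcal X,\ g_y(x)\le u\}.\tag{3}$$

**Definition 1** (Equilibrium Point). A point $x_s$ is an equilibrium point at level $u$ if $T_u(x_s)=x_s$. A point $x$ is an $\eta$-equilibrium if $\|T_u(x)-x\|\le\eta$.

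Fix a compact convex set $\Lambda\subset\mathbb R^m_+$ with more than one point.

**Definition 2** (Admissible Level). A level $u$ is admissible if, for every $y\in\mathcal X$, problem (3) is feasible and has a Lagrange multiplier in $\Lambda$.

Slater's condition supplies such a set. Suppose that $s,\Gamma>0$ and that for every $y$ there is $\bar x_y\in\mathcal X$ with
$$g_y(\bar x_y)\le\bar u-2s\mathbf 1,\qquad f_y(\bar x_y)-\min_{\mathcal X}f_y\le\Gamma.\tag{4}$$
Under Assumption 1 below, evaluating the Lagrangian at $\bar x_y$ shows that every $u\ge\bar u-s\mathbf 1$ is admissible for
$$\Lambda=\{\lambda\ge0:\|\lambda\|_1\le\Gamma/s\},\qquad\omega(\Lambda)\le\frac\Gamma s\sqrt{2\log(m+1)}.\tag{5}$$

### B. Assumptions and Preliminary Results

Let $L_y(x,\lambda)=f_y(x)+\langle\lambda,g_y(x)\rangle$. The following assumptions hold throughout.

**Assumption 1.** For every $y\in\mathcal X$, the function $f_y$ is $\gamma$-strongly convex and the components of $g_y$ are convex. All are finite on $\mathbb R^n$.

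**Assumption 2.** There is $\epsilon_g>0$ with $\|g_y(x)-g_{y'}(x)\|\le\epsilon_g\|y-y'\|$ for all $x,y,y'\in\mathcal X$.

**Assumption 3.** There is $a\in[0,1)$ such that $L_y(\cdot,\lambda)-L_{y'}(\cdot,\lambda)$ is $a\gamma\|y-y'\|$-Lipschitz on $\mathcal X$ for all $y,y'\in\mathcal X$ and $\lambda\in\Lambda$.

To interpret them, let $\mathcal D$ and $\mathcal D_g$ be $\epsilon$- and $\epsilon_w$-Lipschitz in the 1-Wasserstein distance. Let $\nabla_xl$ be $\beta_z$-Lipschitz in $z$. Let $g$ and $\nabla_x\langle\lambda,g\rangle$ be $L_w$- and $\beta_w$-Lipschitz in $w$. Then one may take $\epsilon_g=L_w\epsilon_w$ and $a=(\epsilon\beta_z+\epsilon_w\beta_w)/\gamma$. In the model of [2] we have $\beta_w=0$. Assumption 3 is then the condition $\epsilon\beta_z/\gamma<1$, which retraining needs even without constraints [1].

From now on $u\sim\mathcal N(\bar u,\sigma^2I)$, with $\bar u$ arbitrary, and
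$$\rho=\frac{2\epsilon_g^2}{(1-a)\gamma},\qquad\theta=\frac{\rho\,\omega(\Lambda)}{\sigma}.\tag{6}$$
For $v\in\mathbb R^m$ and $\varrho\ge0$, consider on $\mathcal X\times\Lambda$ the function
$$\Phi_y^{v,\varrho}(x,\lambda)=L_y(x,\lambda)-\langle\lambda,v\rangle-\tfrac\varrho2\|\lambda\|^2.\tag{7}$$
It has a saddle point, whose first component is unique by strong convexity. For admissible $u$, the first component for $\Phi_y^{u,0}$ is $T_u(y)$.

We call $(x,\lambda)$ an *equilibrium pair* at level $u$ if it is a saddle point of $\Phi_x^{u,0}$. This notion makes sense at every level. At admissible levels, the first components of equilibrium pairs are exactly the equilibrium points.

**Lemma 1.** *Let $(x',\lambda')$ be a saddle point of $\Phi_{y'}^{v,\varrho}$. Suppose that $d(\mu)=\min_{x\in\mathcal X}\Phi^{v,\varrho}_{y'}(x,\mu)$ satisfies, for some $\kappa\ge0$,*
$$d(\mu)\le d(\lambda')-\tfrac\kappa2\|\mu-\lambda'\|^2\quad\text{for all }\mu\in\Lambda.\tag{8}$$
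*Then every saddle point $(x,\lambda)$ of $\Phi_y^{v,\varrho}$ satisfies*
$$\gamma\|x-x'\|^2+\kappa\|\lambda-\lambda'\|^2\le a^2\gamma\|y-y'\|^2+2\epsilon_g\|\lambda-\lambda'\|\|y-y'\|.\tag{9}$$
*In particular, $\|x-x'\|^2\le\big(a^2+\epsilon_g^2/(\gamma\kappa)\big)\|y-y'\|^2$ if $\kappa>0$.*

In [2], full row rank and smoothness make the dual function strongly concave. Lemma 1 shows that quadratic growth at a single equilibrium pair is enough. The difficulty is that this pair depends on $u$, so the feedback could steer it toward places where growth fails. The next lemma handles this dependence by parametrizing the equilibrium pairs at all levels at once.

**Lemma 2.** *For each $v\in\mathbb R^m$ there is a unique pair $(x(v),\lambda(v))$ that is a saddle point of $\Phi^{v,\rho}_{x(v)}$. Put $F(v)=-\rho\lambda(v)$ and $S(v)=v-F(v)$.*

*(i) The equilibrium pairs at level $u$ are the pairs $(x(v),\lambda(v))$ with $S(v)=u$.*

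*(ii) For all $v,v'$,*
$$\langle F(v')-F(v),v'-v\rangle\ge\tfrac34\|F(v')-F(v)\|^2+\epsilon_g^2\|x(v')-x(v)\|^2.\tag{10}$$

*(iii) Let $(y_{t+1},\lambda_{t+1})$ be the saddle point of $\Phi_{y_t}^{v,\rho}$, and let $q_0=\sqrt{(1+a)/2}$. Then*
$$\|y_{t+1}-x(v)\|\le q_0\|y_t-x(v)\|,\qquad\rho\|\lambda_{t+1}-\lambda(v)\|\le3\sqrt{\rho\gamma}\,\|y_t-x(v)\|.$$

The map $F$ takes values in $K=-\rho\Lambda$, and $\omega(K)=\theta\sigma$. Our main estimate controls any such map at all scales simultaneously.

**Lemma 3.** *Let $K\subset\mathbb R^m$ be compact and convex, with $\theta=\omega(K)/\sigma>0$. Let $F:\mathbb R^m\to K$ satisfy $\langle F(v')-F(v),v'-v\rangle\ge\frac34\|F(v')-F(v)\|^2$ for all $v,v'$. Put $S=I-F$ and*
$$K_r(u)=\{F(v):\|S(v)-u\|\le r\}.$$
*Then $S$ is onto and $\mathbb E\,\#S^{-1}(u)\le e^\theta$. Moreover, there is a measurable function $H\ge0$ with*
$$\mathbb P\big(H(u)\le9\min\{\theta/\delta,\ \theta+\log(1/\delta)\}\big)\ge1-\delta\quad\text{for all }\delta\in(0,1),\tag{11}$$
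*such that, for all $u$, $r\ge0$, $\tau>0$ and $v^*\in S^{-1}(u)$,*
$$W_\tau(K_r(u))\le\exp\big(H(u)+4r^2/\tau^2\big),\tag{12}$$
$$\mathbb E_Z\|F(v^*+\tau Z)-F(v^*)\|^2\le32\,\tau^2H(u).\tag{13}$$

The lemmas are proved in Appendices A–C. They already show that every admissible level has an equilibrium point, and that the number of such points is bounded by a random variable of mean at most $e^\theta$.

## III. Algorithms for Finding Equilibrium Points

### A. Repeated Constrained Minimization

RCM is the iteration $x_{t+1}=T_u(x_t)$ of [2]. It uses no regularization and no knowledge of $\Lambda$ or $\sigma$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, let $\delta\in(0,1)$, and let $C_0=45000$. Suppose that*
$$q:=\sqrt{a^2+C_0\theta/\delta}<1.\tag{14}$$
*Then the following holds with probability at least $1-\delta$. If $u$ is admissible, problem (2) has a unique equilibrium point $x_s$, and*
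$$\|T_u(y)-x_s\|\le q\|y-x_s\|\quad\text{for all }y\in\mathcal X.\tag{15}$$
*In particular, RCM converges linearly to $x_s$ from every initial point.*

The proof, in Appendix D, shows that (8) holds at the equilibrium with $\kappa$ of order $(1-a)\delta\sigma/\omega(\Lambda)$. This quantity takes over the role of the dual strong concavity modulus in [2]. We have not optimized $C_0$.

Combining Theorem 1 with (5) and a Gaussian tail bound gives the positive half of the answer to the question in [2].

**Corollary 1.** *Suppose Slater's condition (4) holds, and Assumptions 1–3 hold with $\Lambda$ as in (5). If*
$$\epsilon_g^2\le c\,\frac{(1-a)^2\,\gamma\,s\,\sigma\,\delta}{\Gamma\sqrt{\log(m+1)}},$$
*then, with probability at least $1-\delta-me^{-s^2/(2\sigma^2)}$, the equilibrium point is unique and (15) holds with $q=\sqrt{(1+a)/2}$.*

**Remark 1.** The decision maker can supply the randomness. Given a prescribed level $u_0$, take $\bar u=u_0-\sigma\sqrt{2\log(m/\delta)}\,\mathbf 1$. Then $u\le u_0$ with probability at least $1-\delta$, in which case the limit of RCM satisfies the prescribed constraints. Condition (14) holds with $\sigma$ proportional to $\epsilon_g^2$, so the required tightening is of second order in the sensitivity.

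**Remark 2.** The proofs use the sign of the multipliers only to make $\langle\lambda,g_y(\cdot)\rangle$ convex. They therefore also cover affine equalities and convex conic constraints whose multipliers lie in a compact convex set. Fixed constraints can be placed in $\mathcal X$ and need no perturbation.

### B. Repeated Randomized Refinement

When $\theta$ is large, RCM may oscillate and there may be many equilibrium points. By Lemma 2, finding them amounts to solving $p=F(u+p)$. Algorithm 1 keeps a list of approximate solutions and halves their error in each round.

Fix $x_0\in\mathcal X$ and define
$$A=\sup_{\lambda\in\Lambda}\big\|\arg\min_{\mathcal X}L_{x_0}(\cdot,\lambda)-x_0\big\|+\frac{\rho\operatorname{diam}\Lambda}{\epsilon_g}.$$
This is finite by strong convexity and compactness. For $\eta\in(0,A]$ and $\delta\in(0,1/2)$, set
$$h=1+9\big(\theta+\log\tfrac1\delta\big),\qquad J=1+\big\lceil\log_2\tfrac{16A^2}{\eta^2}\big\rceil,\qquad R=\big\lceil4e^{4096h}\big(h+\log\tfrac J\delta\big)\big\rceil.$$
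Given the current radius $r$, let $\tilde F(v)$ and $\tilde x(v)$ be computed by running the iteration of Lemma 2(iii) from $x_0$. We run it long enough to guarantee errors at most $r/100$ and $r/(100\epsilon_g)$, respectively.

**Algorithm 1: Repeated Randomized Refinement**

1. Let $\mathcal P_0$ consist of one point of $K=-\rho\Lambda$.
2. For $j=0,\dots,J-1$, set $r=2^{-j}\epsilon_gA$ and $\tau=r/(64\sqrt h)$, and do the following.
   - For each $p\in\mathcal P_j$, repeat $R$ times: draw $Z$, compute $p'=\tilde F(u+p+\tau Z)$ and $p''=\tilde F(u+p')$, and keep $p''$ if $\|p''-p'\|\le r/2$.
   - Let $\mathcal P_{j+1}$ be a maximal $r/4$-separated subset of the kept points.
3. Output $\{\tilde x(u+p):p\in\mathcal P_J\}$, computed with the last radius $r$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $\ell=\log\frac{4A}{(1-a)\eta}$. With probability at least $1-2\delta$ over $u$ and the random draws, Algorithm 1 uses at most*
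$$\Big(\frac{2e^\theta}{\delta}\Big)^{C}\frac{\ell^3}{1-a}$$
*deployments. On the same event, if $u$ is admissible, every output is an $\eta$-equilibrium and every equilibrium point lies within $\eta$ of an output.*

The proof is in Appendix E. There is no restriction on $\epsilon_g$. Each deployment requires the solution of one strongly convex–strongly concave saddle point problem, so the number of such problems is polynomial when $\theta=O(\log n)$. The constants are large, and we regard Theorem 2 as a complexity result rather than a practical method.

## IV. Lower Bounds

All our lower bounds lie within the linear model of [2], with a fixed quadratic objective. Let $\alpha\in(0,1]$, and let $\psi:\mathbb R^N\to[-1,1]^N$ be $L_0$-Lipschitz. Write $x=(x^{(1)},x^{(2)})\in\mathbb R^N\times\mathbb R^N$. Take $f_y(x)=\frac12\|x\|^2$ and the $2N$ constraints
$$2-x^{(2)}_i\pm\big(\alpha x_i^{(1)}-\alpha^2\psi_i(y^{(1)}/\alpha)\big)\le u_i^\pm,\qquad i=1,\dots,N.\tag{16}$$
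Here $\gamma=1$, $a=0$ and $\epsilon_g=\sqrt2\,\alpha L_0$. The rows of $G$ have norms in $[1,\sqrt2]$. Slater's condition (4) holds with $\bar u=0$, $s=1$ and $\bar x_y=(0,5\cdot\mathbf 1)$.

**Lemma 4.** *Every $u$ with $\|u\|_\infty\le1$ is admissible for $\Lambda=[0,4]^{2N}$, and $x=T_u(y)$ satisfies*
$$\big|x_i^{(1)}/\alpha-\psi_i(y^{(1)}/\alpha)\big|\le\frac{|u_i^+-u_i^-|}{2\alpha^2}\quad\text{for all }i.\tag{17}$$

For this $\Lambda$ we have $\theta=16\epsilon_g^2N/(\sqrt{2\pi}\,\sigma)$. Two variables suffice to show that the failure probability in Theorem 1 has the right order.

**Example.** Take $N=1$, $\bar u=0$ and $\alpha^2\le\sigma\le1$. Let $\psi(z)$ be the projection of $-2z$ onto $[-1,1]$. The events $|u^+-u^-|\le\alpha^2/2$ and $|u^++u^-|\le1$ are independent. Both occur with probability at least $c\alpha^2/\sigma$, which is a constant multiple of $\theta$.

On this event, (17) sends $y^{(1)}/\alpha\ge1/2$ to $x^{(1)}/\alpha\le-3/4$, and $y^{(1)}/\alpha\le-1/2$ to $x^{(1)}/\alpha\ge3/4$. So RCM started in either region oscillates forever. If $\psi$ is replaced by $-\psi$, then $T_u$ is constant on each region and maps it into itself, which gives two equilibrium points.

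In higher dimension, the same construction defeats every algorithm.

**Theorem 3.** *There is $c>0$ such that the following holds for all large $N$ and every $\epsilon_g\in(0,1/N]$. Consider a randomized algorithm for the instances (16) with sensitivity $\epsilon_g$.*

*(i) Suppose that on every instance, with probability at least $2/3$, it finds a $c\epsilon_g$-equilibrium at level $0$, or even at some level $u$ with $\|u\|\le c\epsilon_g^2\sqrt N$. Then it needs at least $e^{cN}$ deployments.*

*(ii) Let $u\sim\mathcal N(0,\sigma^2I)$ with $\sigma=c\epsilon_g^2/15$, so that $\theta$ is a constant multiple of $N$. Suppose that on every instance, with probability at least $3/4$, it finds a $c\epsilon_g$-equilibrium at level $u$. Then it needs $e^{\Omega(\theta)}$ deployments.*

Lemma 4 and Theorem 3 are proved in Appendix F. Part (ii) matches the exponent in Theorem 2. The tolerance on the level in part (i) is also optimal up to a constant. Indeed, the iteration of Lemma 2(iii) with $v=0$ converges linearly to an equilibrium point at level $\rho\lambda(0)$, whose norm is at most $12\epsilon_g^2\sqrt N$.

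**Remark 3.** With fixed constraints, mixtures of decisions avoid such hardness [10]. Here they do not. Write (16) at level $0$ as $Gx\le\xi(y)$. Let $\pi$ be a finitely supported mixture that is feasible on average, meaning $G\,\mathbb E_\pi x\le\mathbb E_\pi\xi(x)$. Let $\hat x$ minimize $f$ subject to $G\hat x\le\mathbb E_\pi\xi(x)$, and suppose $\mathbb E_\pi f(x)\le f(\hat x)+\eta$.

Strong convexity gives $\mathbb E_\pi\|x-\hat x\|^2\le2\eta$. The point $\hat x$ is an exact equilibrium at level $\mathbb E_\pi\xi(x)-\xi(\hat x)$, whose norm is at most $\epsilon_g\sqrt{2\eta}$. It can be computed by deploying the support of $\pi$. By Theorem 3(i), if $\eta\le c^2\epsilon_g^2N/2$, either the support or the number of deployments must be exponential.

## V. Conclusion

Slater's condition cannot replace full row rank at every constraint level, whatever the algorithm and however small the sensitivity. It does replace it at most levels, for general convex constraints and with dimension-free constants. The number $\theta$ determines the worst-case order of both the probability that retraining fails and the logarithm of the cost of finding equilibrium points. Our analysis assumes exact access to the induced expectations and Gaussian levels. We have not treated finite samples or other perturbation laws.

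## Appendix

### A. Proof of Lemma 1

Drop the superscripts and put $r=\|y-y'\|$. The point $x$ minimizes $\Phi_y(\cdot,\lambda)$. By Assumptions 1 and 3, every $\tilde x\in\mathcal X$ satisfies
$$\Phi_{y'}(\tilde x,\lambda)-\Phi_{y'}(x,\lambda)\ge\tfrac\gamma2\|\tilde x-x\|^2-a\gamma r\|\tilde x-x\|\ge-\tfrac12a^2\gamma r^2.$$
Hence $d(\lambda)\ge\Phi_{y'}(x,\lambda)-\frac12a^2\gamma r^2$. Since $\Phi_y(x,\lambda)\ge\Phi_y(x,\lambda')$, Assumption 2 gives
$$\Phi_{y'}(x,\lambda)-\Phi_{y'}(x,\lambda')\ge\langle\lambda-\lambda',g_{y'}(x)-g_y(x)\rangle\ge-\epsilon_gr\|\lambda-\lambda'\|.$$
Finally, $\Phi_{y'}(x,\lambda')\ge d(\lambda')+\frac\gamma2\|x-x'\|^2$. Combining these three inequalities with (8) proves (9). The last claim follows from $2\epsilon_grt-\kappa t^2\le\epsilon_g^2r^2/\kappa$. ∎

### B. Proof of Lemma 2

For $\varrho=\rho$, the dual function is $\rho$-strongly concave. So the saddle point is unique and (8) holds with $\kappa=\rho$. Since $a^2+\epsilon_g^2/(\gamma\rho)=a^2+(1-a)/2\le q_0^2$, Lemma 1 shows that $y_t\mapsto y_{t+1}$ is a $q_0$-contraction. This gives existence, uniqueness and the first bound in (iii). Solving (9) for the multiplier gives the second bound with the factor $\sqrt{\rho\gamma}+2\epsilon_g\le3\sqrt{\rho\gamma}$.

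A pair $(x,\lambda)$ is an equilibrium pair at level $u$ exactly when $x$ minimizes $L_x(\cdot,\lambda)$ and
$$\langle\mu-\lambda,g_x(x)-u\rangle\le0\quad\text{for all }\mu\in\Lambda.\tag{18}$$
These are also the saddle point conditions for $\Phi_x^{v,\rho}$ with $v=u-\rho\lambda$. This proves (i).

For (ii), let $(x,\lambda)$ and $(x',\lambda')$ correspond to $v$ and $v'$, with levels $u=S(v)$ and $u'=S(v')$. Let $\Delta$ denote the primed quantity minus the unprimed one. Strong convexity gives $L_x(x',\lambda)-L_x(x,\lambda)\ge\frac\gamma2\|\Delta x\|^2$. The same inequality for the primed pair, together with Assumption 3, gives
$$L_x(x,\lambda')-L_x(x',\lambda')\ge(\tfrac12-a)\gamma\|\Delta x\|^2.\tag{19}$$
Add these two inequalities. Then use Assumption 2, and (18) for both pairs:
$$(1-a)\gamma\|\Delta x\|^2\le\langle\lambda-\lambda',g_x(x')-g_x(x)\rangle\le\langle\lambda-\lambda',\Delta u\rangle+\epsilon_g\|\Delta\lambda\|\|\Delta x\|.$$
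Multiply by $\rho$ and substitute $\Delta F=\rho(\lambda-\lambda')$ and $\Delta u=\Delta v-\Delta F$. This yields
$$\langle\Delta F,\Delta v\rangle\ge\|\Delta F\|^2+2\epsilon_g^2\|\Delta x\|^2-\epsilon_g\|\Delta F\|\|\Delta x\|\ge\tfrac34\|\Delta F\|^2+\epsilon_g^2\|\Delta x\|^2.\qquad∎$$

### C. Proof of Lemma 3

We use two known results. The McMullen–Vitale inequality [17], [18] states that, for bounded $E$,
$$W_\tau(E)\le e^{\omega(E)/\tau}.\tag{20}$$
Hopf's maximal inequality [22] concerns a Markov operator $P$ with invariant probability $\mathbb P$ and an integrable function $\phi\ge0$. It states that
$$\mathbb P\Big(\sup_{j\ge1}\frac1j\sum_{i<j}P^i\phi>s\Big)\le\frac{\mathbb E\phi}{s}.$$
We also use that $W_\tau(E)$ is nonincreasing in $\tau$. This holds because a supremum of convolutions is at most the convolution of the supremum.

*Step 1: excess volume.* The hypothesis makes $F$ $\frac43$-Lipschitz and gives $\|\Delta S\|^2\le\|\Delta v\|^2-\frac12\|\Delta F\|^2$. So $S$ is 1-Lipschitz. It is onto by Brouwer's theorem, applied to $p\mapsto F(u+p)$ on $K$. Therefore the measure $\nu(E)=\operatorname{vol}(S^{-1}(E))$ dominates Lebesgue measure. On the other hand,
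$$\int\varphi_\sigma(u'-\bar u)\,\nu(du')=\int\varphi_\sigma(v-F(v)-\bar u)\,dv\le W_\sigma(K)\le e^\theta.\tag{21}$$
Since $|\det DS|\le1$ almost everywhere, the area formula and (21) give $\mathbb E\,\#S^{-1}(u)\le e^\theta$.

*Step 2: the function $H$.* For $t>0$, put $u_t=\bar u+e^{-t}(u-\bar u)$ and $\tau_t^2=\sigma^2(1-e^{-2t})$. Define
$$Y_t(u)=\int\varphi_{\tau_t}(S(v)-u_t)\,dv=\int\varphi_{\tau_t}(u'-u_t)\,\nu(du').$$
The kernel here is that of the Ornstein–Uhlenbeck semigroup $P_t$, which preserves the law of $u$. Thus $Y_t\ge1$ and $P_tY_{t'}=Y_{t+t'}$, and $\mathbb EY_t\le e^\theta$ by (21). Let
$$M(u)=\sup_{T>0}\frac1T\int_0^T(Y_t(u)-1)\,dt.$$
Apply Hopf's inequality to $P_{t_0}$ and $\phi=t_0^{-1}\int_0^{t_0}(Y_t-1)\,dt$. Letting $t_0\downarrow0$ along powers of two gives $\mathbb P(M>s)\le(e^\theta-1)/s$.

Next define
$$B(u)=\sigma^{-2}\sup_{k\in K-K}\big(\langle k,u-\bar u\rangle-\tfrac18\|k\|^2\big)\ge0.$$
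By (1) and (20), $\mathbb Ee^{B/4}=W_{4\sigma}(K-K)\le e^{\theta/2}$. Set $H=\theta+B+\log(1+2M)$. Then
$$\mathbb P(H>\theta+8s)\le\frac{e^{\theta/2}-1}{e^s-1}+\frac{2(e^\theta-1)}{e^{4s}-1}\le\frac{e^\theta-1}{e^s-1}.$$
The right side is at most $\delta$ both for $s=\theta/\delta$ and for $s=\theta+\log(1/\delta)$. Both values are at least $\theta$, so (11) follows.

For $\tau<\sigma$, choose $T$ with $\tau_T=\tau$. Averaging over $[T/2,T]$ produces a time $t$ with
$$\tau/\sqrt2\le\tau_t\le\tau,\qquad Y_t(u)\le1+2M(u).\tag{22}$$

*Step 3: a pointwise comparison.* Put $b=u_t-u$. This drift can be large in norm, but it pairs weakly with $K-K$. Indeed, $K-K$ is symmetric and $(1-e^{-t})\sigma^2\le\tau_t^2$, so
$$\langle k,b\rangle\le\tau_t^2B+\tfrac18\|k\|^2\quad\text{for all }k\in K-K.\tag{23}$$
Fix $v'$ and let $e'=S(v')-u$. For any $v$, define
$$z=v-u_t-F(v'),\qquad k=F(v)-F(v'),\qquad Q(v)=\langle k,v-v'\rangle\ge\tfrac34\|k\|^2.$$
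Then $S(v)-u_t=z-k$ and $v-v'=z+b-e'$. By (23),
$$\begin{aligned}\tfrac12\big(\|z\|^2-\|z-k\|^2\big)&=Q(v)-\langle k,b\rangle+\langle k,e'\rangle-\tfrac12\|k\|^2\\&\ge\tfrac16Q(v)-\|k\|\|e'\|-\tau_t^2B.\end{aligned}\tag{24}$$
Since $\frac16Q(v)-\|k\|\|e'\|\ge-2\|e'\|^2$, we obtain
$$\varphi_{\tau_t}(S(v)-u_t)\ge\varphi_{\tau_t}(v-u_t-F(v'))\exp\big(-B-2\|e'\|^2/\tau_t^2\big).$$
Take the supremum over all $v'$ with $\|e'\|\le r$, and integrate in $v$. This gives
$$W_{\tau_t}(K_r(u))\le Y_t\exp(B+2r^2/\tau_t^2).$$
With (22) and the monotonicity of $W_\tau$, this proves (12) for $\tau<\sigma$. For $\tau\ge\sigma$, (12) follows from (20).

*Step 4: proof of (13).* Take $v'=v^*$, so that $e'=0$. First let $\tau\le\sigma/2$. Choose $t$ by applying (22) to $\sqrt2\tau$, so that $\tau\le\tau_t\le\sqrt2\tau$. By (24),
$$Y_t\ge e^{-B}\,\mathbb E\exp\big(Q(v^*+b+\tau_tZ)/(6\tau_t^2)\big).$$
Jensen's inequality gives $\mathbb EQ(v^*+b+\tau_tZ)\le6\tau_t^2H$.

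Let $\beta=\tau/\tau_t\le1$. Monotonicity of $F$ implies $Q(v^*+\beta z)\le\beta Q(v^*+z)$ for all $z$. Hence
$$\mathbb E\|F(v^*+\beta b+\tau Z)-F(v^*)\|^2\le8\beta\tau_t^2H\le12\tau^2H.$$
For $k=F(v^*+\beta b+\tau Z)-F(v^*+\tau Z)$, inequality (23) gives
$$\tfrac34\|k\|^2\le\beta\langle k,b\rangle\le\sqrt2\,\tau^2B+\tfrac18\|k\|^2,$$
so $\|k\|^2\le3\tau^2H$. These two bounds imply (13).

If instead $\tau>\sigma/2$, the left side of (13) is at most
$$\tfrac43\tau\,\mathbb E\langle F(v^*+\tau Z),Z\rangle\le\tfrac43\tau\sigma\theta\le3\tau^2H.\qquad∎$$

### D. Proof of Theorem 1

Put $\theta'=\delta/18000$, which exceeds $\theta$ by (14). Assumption 2 remains true with the larger constant $\epsilon'=\epsilon_g\sqrt{\theta'/\theta}$. Apply Lemmas 2 and 3 with $\epsilon'$, with $\rho'=2\epsilon'^2/((1-a)\gamma)$, and with $\theta'$. By (11), $H(u)\le1/2000$ with probability at least $1-\delta$. Fix such a $u$, choose $v^*\in S^{-1}(u)$, and put $(x_s,\lambda_s)=(x(v^*),\lambda(v^*))$.

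*Step 1: stability with respect to the level.* We claim that for every $v$, with $r=\|S(v)-u\|$,
$$\|F(v)-F(v^*)\|\le\tfrac14r,\qquad\epsilon'\|x(v)-x_s\|\le\tfrac35r.\tag{25}$$
Write $\Delta F=F(v)-F(v^*)$, and suppose $\|\Delta F\|>r/4$. Take $\tau=400\|\Delta F\|$. Both $F(v)$ and $F(v^*)$ lie in $K_r(u)$, so
$$W_\tau(K_r(u))\ge W_\tau(\{F(v),F(v^*)\})=1+\mathbb P(|Z_1|\le1/800)>e^{0.00099}.$$
But (12) bounds the left side by $e^{0.0005+0.0004}$. This contradiction proves the first inequality in (25). The second follows from (10):
$$\epsilon'^2\|x(v)-x_s\|^2\le\langle\Delta F,S(v)-u\rangle+\tfrac14\|\Delta F\|^2\le\tfrac{17}{64}r^2.$$

*Step 2: quadratic growth of the dual function.* Let $d(\mu)=\min_x\Phi_{x_s}^{u,0}(x,\mu)$, and fix $\mu\in\Lambda$. We bound $d(\mu)$ using an equilibrium pair at another level as a test point. Set
$$k=\rho'(\mu-\lambda_s),\qquad u'=u-\tfrac{1-a}2k,\qquad r=\|u'-u\|.$$
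Choose $v\in S^{-1}(u')$ and write $(x',\lambda')=(x(v),\lambda(v))$. Then
$$d(\mu)\le\Phi_{x_s}^{u,0}(x',\lambda')+\langle\mu-\lambda',g_{x_s}(x')-u\rangle.$$
By (19) and the saddle point property of $(x_s,\lambda_s)$, the first term is at most
$$d(\lambda_s)+(a-\tfrac12)\gamma\|x'-x_s\|^2\le d(\lambda_s)+\tfrac{a\gamma}2\|x'-x_s\|^2.$$
By Assumption 2 and (18) at level $u'$, the second term is at most
$$\epsilon'\|\mu-\lambda'\|\|x'-x_s\|+\langle\mu-\lambda',u'-u\rangle.$$
Now $\rho'(\mu-\lambda')=k+F(v)-F(v^*)$. Using (25),
$$\begin{aligned}\rho'\big(d(\mu)-d(\lambda_s)\big)&\le\frac{9a\,r^2}{25(1-a)}+\frac{3r}5\Big(\|k\|+\frac r4\Big)-r\|k\|+\frac{r^2}4\\&\le\frac{2r^2}{5(1-a)}-\frac25r\|k\|=-\frac{1-a}{10}\|k\|^2.\end{aligned}$$
Thus (8) holds at $(x_s,\lambda_s)$ with $\kappa=(1-a)\rho'/5=2\epsilon'^2/(5\gamma)$.

*Step 3: convergence.* Let $u$ be admissible. Apply Lemma 1 at level $u$ with $\varrho=0$, $y'=x_s$, and the original constant $\epsilon_g$. Since
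$$\frac{\epsilon_g^2}{\gamma\kappa}=\frac{5\theta}{2\theta'}=\frac{C_0\theta}{\delta},$$
this gives (15). Uniqueness follows because $q<1$. ∎

### E. Proof of Theorem 2

By (11), $H(u)\le h$ with probability at least $1-\delta$. Fix such a $u$. The map $F$ is injective on $S^{-1}(u)$, and $W_\tau(E)\to\#E$ as $\tau\to0$ for finite $E$. Hence (12) with $r=0$ gives $\#S^{-1}(u)\le e^h$.

*Step 1: no solution is lost.* Fix $v^*\in S^{-1}(u)$ and put $p^*=F(v^*)=v^*-u$. Suppose that in round $j$ some $p\in\mathcal P_j$ satisfies $\|p-p^*\|\le r$. This holds for $j=0$, because $\operatorname{diam}K\le\epsilon_gA$.

Let $E=\{v:\|F(v)-p^*\|\le r/8\}$. By (13) and Markov's inequality, $\mathbb P(v^*+\tau Z\in E)\ge1/2$. The Cauchy–Schwarz inequality for the Gaussian likelihood ratio then gives
$$\mathbb P(u+p+\tau Z\in E)\ge\tfrac14e^{-\|p-p^*\|^2/\tau^2}\ge\tfrac14e^{-4096h}.$$
When this event occurs, $\|p'-p^*\|\le0.135r$. Since $F$ is $\frac43$-Lipschitz, $\|p''-p^*\|\le0.19r$. So $p''$ is kept, and $\mathcal P_{j+1}$ contains a point within $r/2$ of $p^*$.

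All $R$ trials fail with probability at most $\delta e^{-h}/J$. By a union bound, with probability at least $1-\delta$, every $v^*$ is tracked through all rounds.

*Step 2: the lists stay small.* A kept point $p''$ lies within $r/100$ of $F(u+p')$, and
$$\|S(u+p')-u\|=\|p'-F(u+p')\|\le r.$$
So $\mathcal P_{j+1}$ yields an $r/5$-separated set $E\subset K_r(u)$ of the same size. With $\tau_0=r/\sqrt h$, (12) gives $W_{\tau_0}(E)\le e^{5h}$. We bound $\#E$ at two scales, in the manner of [19].

First, suppose $E$ contains $n_0$ points at mutual distance at least $8r$. Integrating over their Voronoi cells gives $W_{\tau_0}(E)\ge n_0(1-n_0e^{-8h})$. For $n_0=\lceil e^{6h}\rceil$, this exceeds $e^{5h}$, since $h\ge1$. Hence at most $e^{6h}$ balls of radius $8r$ cover $E$.

Second, let $E'$ be the part of $E$ in one such ball. Translating the ball to the origin and applying Jensen's inequality in (1) gives $5h\ge\omega(E')/\tau_0-32h$. Sudakov's inequality [23] states that an $s$-separated set $E'$ has $\omega(E')\ge cs\sqrt{\log\#E'}$. Therefore $\log\#E'\le Ch$, and $\#\mathcal P_{j+1}\le e^{Ch}$.

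*Step 3: cost.* Lemma 2(iii) gives $\|x_0-x(v)\|\le A/(1-q_0)\le4A/(1-a)$ for all $v$. Every radius is at least $\epsilon_g\eta^2/(32A)$. So each evaluation of $\tilde F$ or $\tilde x$ takes $O(\ell/(1-a))$ deployments. There are at most $3JRe^{Ch}$ evaluations, and $J=O(\ell)$. This gives the stated bound.

*Step 4: accuracy.* Let $u$ be admissible. Let $r$ be the last radius, and put $\zeta=r/\epsilon_g\le\eta^2/(16A)$. By (10), $x(\cdot)$ is $1/\epsilon_g$-Lipschitz. So Step 1 places an output within $\zeta\le\eta$ of every equilibrium point.

Now take any $p''\in\mathcal P_J$, and put $v=u+p''$ and $u'=S(v)$. The acceptance test gives $\|u'-u\|\le\frac r{100}+\frac43\cdot\frac r2\le r$. Let $(\hat x,\hat\lambda)$ be a saddle point of $\Phi_{x(v)}^{u,0}$, so that $\hat x=T_u(x(v))$. Adding the saddle point inequalities at levels $u$ and $u'$, with the same deployed decision, gives
$$\gamma\|\hat x-x(v)\|^2\le\langle\hat\lambda-\lambda(v),u'-u\rangle\le r\operatorname{diam}\Lambda.$$
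Since $2\epsilon_g\operatorname{diam}\Lambda/\gamma\le A$, we get $\|\hat x-x(v)\|^2\le A\zeta/2$. The output $\tilde x$ is within $\zeta$ of $x(v)$. So (9) with $\kappa=0$ gives $\|T_u(\tilde x)-\hat x\|^2\le\zeta^2+A\zeta$. Therefore $\|T_u(\tilde x)-\tilde x\|\le4\sqrt{A\zeta}\le\eta$. ∎

### F. Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4.* Problem (3) separates over $i$, so we drop this index. Put
$$z=\frac{x^{(1)}}\alpha,\qquad\zeta=\frac{u^+-u^-}{2\alpha^2},\qquad b=2-\frac{u^++u^-}2\in[1,3].$$
The two constraints say that $x^{(2)}\ge b+\alpha^2|z-\psi-\zeta|$, and equality holds at the optimum. The KKT conditions give $x^{(2)}=\lambda^++\lambda^-$ and $z=\lambda^--\lambda^+$.

If $z>\psi+\zeta$, then $\lambda^-=0$ and $z=-x^{(2)}\le-1\le\psi$. If $z<\psi+\zeta$, then similarly $z\ge1\ge\psi$. So $z$ always lies between $\psi$ and $\psi+\zeta$, which proves (17). It also follows that $\lambda^++\lambda^-\le3+\alpha^2|\zeta|\le4$. ∎

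*Proof of Theorem 3.* We use the Euclidean query lower bound for Brouwer fixed points due to Rubinstein [20]; see also [21, Sec. 1.4]. It provides absolute constants $L_0\ge1$ and $c_0>0$ with the following property for large $N$. Suppose a randomized algorithm, given query access to any $L_0$-Lipschitz map $\psi:[0,1]^N\to[0,1]^N$, finds $z$ with $\|\psi(z)-z\|\le c_0\sqrt N$ with probability at least $2/3$. Then it needs at least $e^{c_0N}$ queries.

Extend such a map to $\mathbb R^N$ by composing it with the projection $\Pi$ onto the cube. Form (16) with $\alpha=\epsilon_g/(\sqrt2L_0)$. One query to $\psi$ simulates one deployment.

Let $y$ be a $c\epsilon_g$-equilibrium at a level $u$ with $\|u\|\le c\epsilon_g^2\sqrt N$. For $c\le1$, Lemma 4 applies. With $z=y^{(1)}/\alpha$, it gives
$$\|\Pi z-\psi(\Pi z)\|\le\|z-\psi(\Pi z)\|\le\frac{c\epsilon_g}\alpha+\frac{\|u\|}{\sqrt2\,\alpha^2}\le3cL_0^2\sqrt N.$$
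Choosing $c=\min\{1,c_0/(3L_0^2)\}$ proves (i).

For (ii), Markov's inequality gives $\mathbb P(\|u\|>c\epsilon_g^2\sqrt N)\le2/225$. Drawing $u$ and running the algorithm therefore solves the task in (i) with probability at least $3/4-2/225>2/3$. ∎
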